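\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{Cross approximation in the Frobenius norm by counting minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross approximation of a matrix $A$ is a matrix of rank $k$ that interpolates $k$ rows and $k$ columns of $A$. Cortinovis and Kressner gave a deterministic polynomial-time algorithm that selects these rows and columns so that the Frobenius norm error is at most $k+1$ times the best rank-$k$ error. In this work, we give a short and self-contained proof of their theorem. It consists of one determinant expansion, one double count, and Schur's determinant formula. No probability distribution, projection, or singular vector is involved, and the matrix is never updated. The proof applies to the original selection rule, with or without early stopping, and it also covers zero pivots, at which the original formula for this rule is undefined.
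\end{abstract}

\section{Introduction}

Given a matrix $A\in\R^{m\times n}$ with $m\le n$ and an integer $1\le k\le \operatorname{rank}(A)$, the \emph{cross approximation problem} asks for a set $I$ of $k$ rows and a set $J$ of $k$ columns such that $A(I,J)$ is invertible and $A(:,J)A(I,J)^{-1}A(I,:)$ is close to $A$. The benchmark is the error $\tau$ of the truncated singular value decomposition (SVD),
\[
  \tau^2=\sigma_{k+1}^2+\cdots+\sigma_m^2,
\]
where $\sigma_1\ge\cdots\ge\sigma_m$ are the singular values of $A$. Building on the volume sampling method of Deshpande et al.~\cite{DRVW}, Zamarashkin and Osinsky~\cite{ZO} showed that some choice of $I,J$ achieves
\begin{equation}\label{eq:bound}
  \|A-A(:,J)A(I,J)^{-1}A(I,:)\|_F^2\le (k+1)^2\tau^2 .
\end{equation}
The subject of this paper is the theorem of Cortinovis and Kressner~\cite[Theorem~5]{CK} that such a choice can be computed deterministically in polynomial time.

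We know of two routes to this result. The original one adapts the derandomization of Deshpande and Rademacher~\cite{DR}. It takes from~\cite{ZO} a bound on the expected error of a random cross and expresses the conditional expectations by characteristic polynomials of successive Schur complements. The second route is due to Osinsky~\cite{Osinsky}. It starts from a dominant singular subspace and updates an orthonormal basis and a residual together, by reflections and oblique projections. One shows that the two stay orthogonal, bounds the growth of the residual, and identifies the outcome as an interpolation error. This gives one index set. The procedure is then repeated with a new basis for the other set, and the result is identified with a cross approximation. Randomized versions are analyzed in~\cite{ARP,Epperly}; see~\cite[Section~11]{Survey} for a recent survey of the area.

In Section~\ref{sec:cross}, we give a proof that keeps track of nothing but the sets $I$ and $J$. We compare the squared minors of order $k+1$ that contain $I,J$ with those of order $k$. The ratio of the two sums is at most $\tau^2$ when the sets are empty, and it equals the squared error when they are complete. In between, it is controlled by the fact that an $r\times r$ submatrix has $(r-t)^2$ entries outside $t$ of its rows and $t$ of its columns. Thus the induction step, which carries the work in both earlier proofs, needs no linear algebra at all.

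Section~\ref{sec:original} is not needed for this proof. It shows that the ratio is the one minimized in~\cite{CK} and recovers the operation count $O(km^3n)$ stated there.

Several ingredients are borrowed, although we prove them again. The estimate for the initial ratio goes back to~\cite{DRVW}, and the expression of the error by bordered minors is~\cite[Lemma~1]{ZO}. Lemma~\ref{lem:det} combines two devices from the theory of determinantal point processes: the partially zeroed identity matrix of~\cite[Theorem~2.1]{KT} and the skew-symmetric block matrix of~\cite{BO}. Cai, Xu, and Xu~\cite{CXX} use a related block determinant to handle singular submatrices in spectral norm bounds; their polynomial-time algorithm assumes that no minor of order at most $k$ vanishes. Our contribution is the direct argument that connects these ingredients, for every matrix of rank at least $k$.

\section{Cross approximation}\label{sec:cross}

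We write $I+i$ for $I\cup\{i\}$ and $\Id$ for an identity matrix. The empty matrix has determinant $1$. Besides the basic properties of determinants, we only need Schur's formula
\[
  \det\begin{bmatrix}P&Q\\R&S\end{bmatrix}=\det P\cdot\det(S-RP^{-1}Q)
  \qquad\text{for invertible }P.
\]

\subsection{Sums of squared minors}

For a set $I$ of rows and a set $J$ of columns, we define
\[
  w_r(I,J):=\sum_{\substack{S\supseteq I,\ T\supseteq J\\ |S|=|T|=r}}\det A(S,T)^2,
  \qquad
  \rho(I,J):=\frac{w_{k+1}(I,J)}{w_k(I,J)},
\]
the latter whenever $w_k(I,J)>0$. These sums may have exponentially many terms, but they are the coefficients of a single determinant.

\begin{lemma}\label{lem:det}
Let $D_I\in\R^{m\times m}$ and $D_J\in\R^{n\times n}$ be obtained from identity matrices by zeroing the diagonal entries indexed by $I$ and $J$, respectively. Then
\begin{equation}\label{eq:det}
  \det\begin{bmatrix}D_I&zA\\-A^T&D_J\end{bmatrix}=\sum_{r=0}^m w_r(I,J)\,z^r .
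\end{equation}
\end{lemma}

\begin{proof}
Split each column into its diagonal entry and the rest, and expand by multilinearity. Let $S$ and $T$ index the columns of the first and second block in which the rest is taken. The term vanishes unless $S\supseteq I$ and $T\supseteq J$, in which case it equals
\[
  \det\begin{bmatrix}0&zA(S,T)\\-A(S,T)^T&0\end{bmatrix}.
\]
This matrix has rank at most $2\min\{|S|,|T|\}$, so it is singular if $|S|\ne|T|$. If $|S|=|T|=r$, its determinant is $z^r\det A(S,T)^2$.
\end{proof}

\subsection{Overall algorithm}

Algorithm~\ref{alg:cross} minimizes $\rho$ greedily, with ties broken arbitrarily.

\begin{algorithm}[ht]\small
\caption{Cross approximation by sums of squared minors}\label{alg:cross}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$ with $m\le n$, integer $1\le k\le\operatorname{rank}(A)$
\ENSURE Sets $I,J$ of $k$ rows and $k$ columns
\STATE $I\gets\emptyset$, $J\gets\emptyset$
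\FOR{$t=1,\ldots,k$}
  \STATE Among all $i\notin I$, $j\notin J$ with $w_k(I+i,J+j)>0$, choose a pair minimizing $\rho(I+i,J+j)$
  \STATE $I\gets I+i$, $J\gets J+j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\operatorname{rank}(A)\ge k$. Then Algorithm~\ref{alg:cross} is well defined and takes polynomially many arithmetic operations. For its output, $A(I,J)$ is invertible and~\eqref{eq:bound} holds.
\end{theorem}

\begin{proof}
Let $\rho_t$ denote the value of $\rho(I,J)$ after $t$ steps.

\emph{Start.} For $I=J=\emptyset$, the determinant~\eqref{eq:det} is $\det(\Id+zA^TA)=\prod_{\ell}(1+z\sigma_\ell^2)$. Hence
\begin{equation}\label{eq:elem}
  w_r(\emptyset,\emptyset)=\sum_{\ell_1<\cdots<\ell_r}\sigma_{\ell_1}^2\cdots\sigma_{\ell_r}^2 ,
\end{equation}
which is positive for $r=k$. For $r=k+1$, the last index always exceeds $k$, so summing over it first gives $w_{k+1}(\emptyset,\emptyset)\le\tau^2\,w_k(\emptyset,\emptyset)$. That is, $\rho_0\le\tau^2$.

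\emph{Step $t$.} Suppose that $|I|=|J|=t-1<k$ and $w_k(I,J)>0$. An $r\times r$ submatrix containing the rows $I$ and the columns $J$ has $(r-t+1)^2$ entries outside them. Therefore
\begin{equation}\label{eq:count}
  \sum_{i\notin I,\ j\notin J}w_r(I+i,J+j)=(r-t+1)^2\,w_r(I,J).
\end{equation}
Taking $r=k$ shows that the algorithm has a pair to choose. By minimality,
\[
  \rho_t\,w_k(I+i,J+j)\le w_{k+1}(I+i,J+j)\qquad\text{for all }i\notin I,\ j\notin J,
\]
where the pairs with $w_k(I+i,J+j)=0$ satisfy the inequality trivially. Summing with~\eqref{eq:count} and dividing by $w_k(I,J)$, we obtain
\begin{equation}\label{eq:step}
  (k-t+1)^2\rho_t\le(k-t+2)^2\rho_{t-1}.
\end{equation}

\emph{End.} After $k$ steps, $\det A(I,J)^2=w_k(I,J)>0$. The error
\begin{equation}\label{eq:B}
  B=A-A(:,J)A(I,J)^{-1}A(I,:)
\end{equation}
vanishes in the rows $I$ and the columns $J$. By Schur's formula, its other entries satisfy $B(i,j)^2=\det A(I+i,J+j)^2/\det A(I,J)^2$. Adding them up and using~\eqref{eq:step} gives
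\[
  \|B\|_F^2=\rho_k\le 2^2\rho_{k-1}\le\cdots\le(k+1)^2\rho_0\le(k+1)^2\tau^2 .
\]

\emph{Cost.} At most $kmn$ pairs are examined. For each, $w_k$ and $w_{k+1}$ are found by evaluating the determinant~\eqref{eq:det} at $z=1,\ldots,m+1$ and interpolating.
\end{proof}

The algorithm needs no SVD. Every ratio is computed afresh from $A$ by means of determinants and one linear system. Over the rationals, both tasks take time polynomial in the bit length~\cite[Section~3.3]{Schrijver}. For rational $A$, Theorem~\ref{thm:main} therefore also holds in the bit model, with the same factor $k+1$.

\subsection{Early stopping}

As proposed in~\cite{CK}, the search in step $t$ may be ended at the first pair with $w_k(I+i,J+j)>0$ and
\begin{equation}\label{eq:early}
  (k-t+1)^2\rho(I+i,J+j)\le(k+1)^2\tau^2 .
\end{equation}
Indeed, $(k-t+2)^2\rho_{t-1}\le(k+1)^2\tau^2$ holds by the previous step or, for $t=1$, by $\rho_0\le\tau^2$. By~\eqref{eq:step}, the minimizing pair then passes the test, so the search succeeds. For $t=k$, the test is the bound~\eqref{eq:bound}.

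\section{Algorithm by Cortinovis and Kressner}\label{sec:original}

In this section, we check that Theorem~\ref{thm:main} gives the result of~\cite{CK} with the same selection rule and the same complexity.

\subsection{Characteristic polynomial coefficients}

Let $|I|=|J|=t\le k$, suppose that $A(I,J)$ is invertible, and define $B$ by~\eqref{eq:B}. In step $t$, Algorithm~3 of~\cite{CK} minimizes the score $c_{m-k+t-1}/c_{m-k+t}$ over the candidates $I,J$, where $c_h$ is the coefficient of $(-\lambda)^h$ in $\det(BB^T-\lambda\,\Id)$.

This score equals $\rho(I,J)$. To see this, note that Schur's formula gives
\[
  \det A(S,T)^2=\det A(I,J)^2\cdot\det B(S\setminus I,T\setminus J)^2
\]
for $S\supseteq I$ and $T\supseteq J$ of equal size. Minors of $B$ that meet $I$ or $J$ vanish. Summing over $S,T$ and applying~\eqref{eq:elem} to $B$, we thus find
\[
  w_r(I,J)=\det A(I,J)^2\cdot c_{m-r+t}.
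\]
In particular, $w_k(I,J)>0$, because $B$ has rank $\operatorname{rank}(A)-t\ge k-t$.

Hence the two algorithms make the same choices whenever the score of~\cite{CK} is defined for all candidates, and Theorem~\ref{thm:main} is then exactly~\cite[Theorem~5]{CK}. If a candidate $A(I,J)$ is singular, the formula in~\cite{CK} divides by a zero pivot. As long as $w_k(I,J)>0$, the ratio $\rho(I,J)$ depends continuously on $A$, so it supplies the missing value by continuity. The following example shows that such candidates cannot be left out of the induction.

\begin{example}
Let $k=2$ and
\[
  A=\begin{bmatrix}10&9&0&0\\9&10&0&0\\0&0&10&9\\0&0&9&10\end{bmatrix}.
\]
The singular values are $19,19,1,1$, so the test~\eqref{eq:early} reads $4\rho\le18$ in the first step. A nonzero pivot $a\in\{10,9\}$ leaves a remainder with nonzero singular values $19$, $1$, and $19/a$. With $s=(19/a)^2$, this gives $4\rho=4(361+362s)/(362+s)$, which is about $18.25$ for $a=10$ and $21.55$ for $a=9$. Every nonzero pivot therefore fails the test. For the zero entry $(1,3)$, we have $w_2=181^2$ and $w_3=2\cdot361\cdot181$, so that $4\rho\approx15.96$.
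\end{example}

An implementation that skips zero pivots thus finds no acceptable pair for this matrix when it uses early stopping. Whether skipping them in the full search always preserves~\eqref{eq:bound} is settled neither by~\cite{CK} nor by our argument.

\subsection{Computation of the ratios}

The cost drops to $O(km^3n)$ when all candidates of a step are treated together. Let $I,J$ be the current sets, fix $z\in\{1,\ldots,m+1\}$, and let $L$ be the matrix in~\eqref{eq:det}. It is invertible because $\det L\ge w_k(I,J)z^k>0$. Adding $i$ and $j$ subtracts $1$ from the two diagonal entries indexed by $q=\{i,m+j\}$, which changes the determinant to
\[
  \det L\cdot\det\bigl(\Id-L^{-1}(q,q)\bigr).
\]
A symmetric permutation that moves the indices $m+j$ with $j\notin J$ to the end gives
\[
  L=\begin{bmatrix}F&G\\H&\Id\end{bmatrix},\qquad
  L^{-1}=\begin{bmatrix}W&-WG\\-HW&\Id+HWG\end{bmatrix},\qquad W=(F-GH)^{-1},
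\]
where $F$ has order $m+|J|\le2m$. Only the diagonal of the last block of $L^{-1}$ is needed. This diagonal, the other three blocks, and $\det L=\det(F-GH)$ cost $O(m^2n)$ operations for each of the $m+1$ values of $z$. Interpolation costs $O(m^2)$ for each of the at most $mn$ candidates. Each of the $k$ steps therefore takes $O(m^3n)$ operations.

\section{Conclusions}

The guarantee of Cortinovis and Kressner follows from the counting identity~\eqref{eq:count}, once their score is read as a ratio of sums of squared minors of $A$ itself. The same argument yields the existence result of~\cite{ZO}, the invertibility of $A(I,J)$, and the validity of early stopping, with no assumption on intermediate pivots.

Our aim has been a simpler proof, and all statements refer to exact arithmetic. Polynomial interpolation is unlikely to be a good way of computing $\rho$ in floating point. For practical purposes, Osinsky's algorithm~\cite{Osinsky}, which takes one SVD and $O(kmn)$ further operations, remains preferable.

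\begin{thebibliography}{10}

\bibitem{BO}
A.~Borodin and G.~Olshanski.
\newblock Distributions on partitions, point processes, and the hypergeometric kernel.
\newblock {\em Comm. Math. Phys.}, 211(2):335--358, 2000.

\bibitem{CXX}
J.-F. Cai, Z.~Xu, and Z.~Xu.
\newblock Generalized interlacing families: New error bounds for {CUR} matrix decompositions.
\newblock {\em arXiv:2512.07903}, 2025.

\bibitem{CK}
A.~Cortinovis and D.~Kressner.
\newblock Low-rank approximation in the {F}robenius norm by column and row subset selection.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 41(4):1651--1673, 2020.
\newblock Our numbering and comments refer to arXiv:1908.06059, August 2019.

\bibitem{ARP}
A.~Cortinovis and D.~Kressner.
\newblock Adaptive randomized pivoting for column subset selection, {DEIM}, and low-rank approximation.
\newblock {\em arXiv:2412.13992}, 2024.

\bibitem{DR}
A.~Deshpande and L.~Rademacher.
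\newblock Efficient volume sampling for row/column subset selection.
\newblock In {\em Proc. 51st IEEE Symposium on Foundations of Computer Science}, pages 329--338, 2010.

\bibitem{DRVW}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
\newblock Matrix approximation and projective clustering via volume sampling.
\newblock {\em Theory Comput.}, 2:225--247, 2006.

\bibitem{Epperly}
E.~N. Epperly.
\newblock Adaptive randomized pivoting and volume sampling.
\newblock {\em arXiv:2510.02513}, 2025.

\bibitem{Survey}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
\newblock Randomized algorithms in numerical linear algebra for scientific computing.
\newblock {\em arXiv:2610.38157}, 2026.

\bibitem{KT}
A.~Kulesza and B.~Taskar.
\newblock Determinantal point processes for machine learning.
\newblock {\em Found. Trends Mach. Learn.}, 5(2--3):123--286, 2012.

\bibitem{Osinsky}
A.~I. Osinsky.
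\newblock Close to optimal column approximations with a single {SVD}.
\newblock {\em arXiv:2308.09068}, 2023.

\bibitem{Schrijver}
A.~Schrijver.
\newblock {\em Theory of Linear and Integer Programming}.
\newblock Wiley, Chichester, 1986.

\bibitem{ZO}
N.~L. Zamarashkin and A.~I. Osinsky.
\newblock On the existence of a nearly optimal skeleton approximation of a matrix in the {F}robenius norm.
\newblock {\em Dokl. Math.}, 97(2):164--166, 2018.

\end{thebibliography}

\end{document}
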